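# Variational Inference with Posterior Threshold Clusters Sparse Networks from Almost Uninformative Initializations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Batch coordinate ascent variational inference is a standard way to fit stochastic block models. Li and Le (2023) showed that thresholding the posterior after every iteration makes it accurate on networks of bounded average degree $d$, provided the initial labels beat random guessing by a margin $\gamma$. Their proof needs $\gamma\gtrsim d^{-1/2}$. We show that for every fixed $M$ and all large $d$, a margin $\gamma\ge d^{-M}$ is enough, and that the error then reaches the minimax exponent. For two communities this holds for their algorithm as it stands. For more communities it holds once an absolute value is inserted in the update, and the unchanged algorithm needs only $\gamma\gtrsim d^{-1}$. We also prove that without the threshold the posterior collapses to the uniform distribution whenever $\gamma\le cd^{-1/2}$.

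## 1. Introduction

Variational inference replaces an intractable posterior by the closest member of a simple family of distributions (Blei et al., 2017). In the mean-field version the family consists of product measures, and the optimization is usually done by coordinate ascent. The objective is not concave. Guarantees for its global maximizer (Bickel et al., 2013) therefore leave open how good a starting point must be for the iterations to succeed.

We study this question for the stochastic block model (SBM). Each of $n$ nodes has a label $z_i\in[K]$, and $Z\in\{0,1\}^{n\times K}$ is the corresponding membership matrix. We observe a symmetric adjacency matrix $A$ with zero diagonal. Its entries above the diagonal are independent Bernoulli variables, with mean $p$ if $z_i=z_j$ and mean $q$ otherwise. Batch coordinate ascent variational inference (BCAVI) alternates between estimating $(p,q)$ and updating the approximate posteriors of all labels.

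Zhang and Zhou (2020) proved that BCAVI attains the minimax error rate when it starts close to $Z$. Liu, Wang and Yue (2026) obtained the optimal exponent in general block models of growing degree, from a spectral initialization. Sarkar et al. (2021) and Yin et al. (2020) analyzed random initializations in denser networks. For bounded degrees, Li and Le (2023) introduced Threshold BCAVI (T-BCAVI), which rounds the posterior to a membership matrix after each iteration. They start from an independent noisy copy of $z$ with an advantage $\gamma>0$ over random guessing. Their main theorem bounds the fraction of errors by $e^{-cd}$ when the average degree $d$ exceeds a constant depending on $\gamma$.

That constant is of order $\gamma^{-2}$ in their proof, because the first iteration must already classify most nodes correctly. One-step analyses, such as that of pseudo-likelihood by Amini et al. (2013), share this feature. If $\gamma\ll d^{-1/2}$, the first iterate is still almost pure noise, and it now depends on $A$. Concentration bounds that hold uniformly over labelings are too coarse to detect the signal in it.

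We make three contributions. First, we lower the degree requirement from $\gamma^{-2}$ to an arbitrarily small power of $1/\gamma$, and we obtain the optimal error exponent. For $K\ge3$ this uses a small change in the update; without the change we lower the requirement to $\gamma^{-1}$. Second, in the range $\gamma\gtrsim d^{-1/2}$ we allow the initialization to depend on the network. Third, we prove that classical BCAVI fails below this range. The benefit of thresholding, which Li and Le observed in simulations, thus becomes a theorem.

Our main tool is the dynamic cavity method of Kanoria and Montanari (2011). They showed that majority dynamics with two opinions on a regular tree amplifies any initial bias that is polynomially small in the degree. Goel and Sah (2026) proved a related amplification result for Erdős–Rényi graphs of polynomially growing degree. Our setting has hidden communities, $K$ labels, random degrees, and a global penalty that is estimated from the same network at every step. We show that this penalty centers the votes accurately enough for a very weak community signal to grow. We also use Poisson identities in place of the local limit theorem of Kanoria and Montanari.

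These results concern the mean-field iteration, not the limits of community detection. Spectral methods with refinement need no initial labels (Gao et al., 2017). For two communities with known parameters, belief propagation makes optimal use of arbitrarily weak side information (Mossel and Xu, 2016; Yu and Polyanskiy, 2022).

## 2. BCAVI with Posterior Threshold

### 2.1 Classical BCAVI for SBM

We use the updates analyzed by Li and Le (2023, Section 3.1). A *posterior matrix* is an $n\times K$ matrix $\Psi$ whose rows $\Psi_i$ are probability vectors. Given $\Psi$, define

$$
\hat p=\frac{\sum_{i\ne j}A_{ij}\langle\Psi_i,\Psi_j\rangle}{\sum_{i\ne j}\langle\Psi_i,\Psi_j\rangle},\qquad
\hat q=\frac{\sum_{i\ne j}A_{ij}(1-\langle\Psi_i,\Psi_j\rangle)}{\sum_{i\ne j}(1-\langle\Psi_i,\Psi_j\rangle)},
$$

$$
\hat t=\frac12\log\frac{\hat p(1-\hat q)}{\hat q(1-\hat p)},\qquad
\hat\lambda=\frac1{2\hat t}\log\frac{1-\hat q}{1-\hat p},\qquad
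S_{ia}=\sum_{j\ne i}\Psi_{ja}(A_{ij}-\hat\lambda).
$$

If $\hat p=\hat q$, we set $\hat\lambda=\hat p$ by continuity. Iteration $s$ of classical BCAVI computes these quantities from $\Psi^{(s-1)}$ and sets $\Psi^{(s)}_{ia}\propto\exp(2\hat tS_{ia})$. We write $t^{(s)}$ for the value of $\hat t$ in this iteration.

### 2.2 Posterior Threshold

T-BCAVI instead gives node $i$ a label $a$ that maximizes $\hat tS_{ia}$, or $S_{ia}$ if $\hat t=0$. Each $\Psi^{(s)}$ is then a membership matrix. Ties are broken by an ordering of the labels common to all nodes. The ordering may change between iterations and may depend on the data.

The true value of $\hat t$ is positive when $p>q$, but a weak labeling can produce a negative estimate. *Oriented T-BCAVI* replaces $\hat t$ by $|\hat t|$, so it always maximizes $S_{ia}$. For $K=2$ a negative $\hat t$ only exchanges the names of the two labels, and the two algorithms produce the same partitions.

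### 2.3 Initialization

Let $e_1,\dots,e_K$ be the standard basis of $\mathbb R^K$, let $\mathbf 1$ be an all-ones vector, and put $u_a=e_a-\mathbf 1/K$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_1$ for the sum of the absolute entries. We summarize a posterior matrix $\Psi$ by

$$
\pi=\frac1n\sum_i\Psi_i,\qquad \bar x=\pi-\frac{\mathbf 1}K,\qquad D_k=\frac Kn\sum_{i:z_i=k}\Psi_i-\pi,
$$

$$
\|D\|^2=\frac1K\sum_k|D_k|^2,\qquad g=\min_{k\ne a}(D_{kk}-D_{ka}).
$$

Thus $\bar x$ measures the imbalance of $\Psi$, and $g$ measures its advantage over random guessing. The loss is $\ell(\Psi)=\|\Psi-Z\|_1/(2n)$. For a membership matrix it is the fraction of misclassified nodes.

## 3. Theoretical Results

**Assumption 1 (Block model).** There are $K\ge2$ communities of size $n/K$, and $0<q<p\le\min(1/2,\kappa q)$ for a constant $\kappa$.

Unlike Li and Le, we allow $p-q$ to be much smaller than $p$. Define

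$$
d=\frac{n(p+(K-1)q)}K,\qquad \delta=\frac{p-q}{p+(K-1)q},\qquad \Lambda=\delta^2d,
$$

$$
J=-\frac{2n}K\log\Big(\sqrt{pq}+\sqrt{(1-p)(1-q)}\Big).
$$

The signal-to-noise ratio $\Lambda$ is of order $d$ in their setting. The quantity $J$ is of order $\Lambda$. The minimax risk over models with nearly equal community sizes is $e^{-(1+o(1))J}$ as $J\to\infty$ (Zhang and Zhou, 2016).

**Assumption 2 (Random initialization).** $\Psi^{(0)}$ is a membership matrix whose labels are independent of each other and of $A$. The label of node $i$ has law $\nu_{z_i}$, where $\nu_k=\mathbf 1/K+\gamma u_k$ and $\gamma\in[0,1]$.

This is the initialization of Li and Le with error rate $\varepsilon=(1-\gamma)(K-1)/K$, except that $\gamma$ may depend on $n$.

Unless stated otherwise, constants depend only on $K$, $\kappa$, and the parameters $M,\eta$ below. They never depend on $\gamma$. Since $\Lambda\le d\le n$, a large $\Lambda$ forces $d$ and $n$ to be large, but $d$ may stay bounded as $n\to\infty$.

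### 3.1 BCAVI with the Threshold

We first describe a region from which the iterations always succeed.

**Proposition 1 (Arbitrary initialization).** *Let Assumption 1 hold and fix $\eta\in(0,1)$. There are constants $L,C,r>0$ such that if $\Lambda\ge C$, the following holds with probability at least $1-n^{-r}$. For every membership matrix $\Psi^{(0)}$ satisfying*

$$
\max_a\pi_a\le\tfrac34,\qquad g\ge L\big(\Lambda^{-1/2}+|\bar x|\,\|D\|^2\big),\tag{1}
$$

*oriented T-BCAVI satisfies*

$$
\ell(\Psi^{(s)})\le e^{-(1-\eta)J}+\Lambda^{-(s-1)/3}\qquad\text{for all }s\ge1.
$$

*Moreover $t^{(s)}>0$ for all $s\ge2$, and $t^{(1)}>0$ if $g\ge L\Lambda^{-1/4}$.*

The initialization here may depend on $A$ in any way. If it is balanced, condition (1) asks only for an advantage of order $\Lambda^{-1/2}$. By comparison, the guarantees of Lu and Zhou (2016), Zhang and Zhou (2020) and Liu, Wang and Yue (2026) require most initial labels to be correct.

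Our main result is that a random initialization reaches region (1) from far below it.

**Theorem 2 (Clustering accuracy from a weak initialization).** *Let Assumptions 1 and 2 hold. Fix an integer $M\ge1$ and $\eta\in(0,1)$. There are constants $C,r>0$ such that if*

$$
\Lambda\ge C,\qquad d\le n^{1/(12MK^3)},\qquad \gamma\ge\Lambda^{-M},
$$

*then with probability at least $1-n^{-r}$,*

$$
\ell(\Psi^{(s)})\le e^{-(1-\eta)J}+\Lambda^{-(s-2M-1)/3}\qquad\text{for all }s\ge2M+1,\tag{2}
$$

*in each of the following cases:*

*(a) oriented T-BCAVI, for every $K$;*

*(b) T-BCAVI with $K=2$, up to exchanging the two labels of $\Psi^{(s)}$;*

*(c) T-BCAVI for every $K$, if in addition $\gamma\ge C/\Lambda$.*

The upper bound on $d$ allows all bounded and polylogarithmic degrees. In the setting of Li and Le it can be dropped.

**Corollary 3 (Fixed error rate).** *Let Assumptions 1 and 2 hold with $\gamma>0$ fixed and $\delta\ge\delta_0>0$. For all $M$ and $\eta$ there are constants $C,r>0$, which may depend on $\delta_0$ but not on $\gamma$, with the following property. For all large $n$, the bound (2) holds with probability at least $1-n^{-r}$ in cases (a) and (b) if $d\ge C\gamma^{-1/M}$. It holds for T-BCAVI with any $K$ if $d\ge C\gamma^{-1}$.*

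This improves the main theorem of Li and Le in two ways. Their requirement $d\gtrsim\gamma^{-2}$ is weakened, and their unspecified exponent $cd$ becomes $(1-\eta)J$, which is optimal up to the factor $1-\eta$. In particular, all labels are eventually correct if $(1-\eta)J>\log n$. The exponent was known for accurate initializations; what is new is that so weak an initialization attains it.

Their bound holds from the first iteration, whereas (2) starts at iteration $2M+1$. This delay is unavoidable. If $\gamma=\Lambda^{-M}$, equation (B4) below shows that the iterates with $s<2M$ are asymptotically no better than random guessing as $\Lambda\to\infty$.

### 3.2 BCAVI without the Threshold

**Theorem 4 (Collapse of classical BCAVI).** *Let Assumptions 1 and 2 hold. There are constants $c,C,r>0$ such that if $\Lambda\ge C$, $d\le n^{1/4}$ and $\gamma\le c\Lambda^{-1/2}$, then with probability at least $1-n^{-r}$ classical BCAVI satisfies*

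$$
\frac1n\sum_{i,a}\Big|\Psi^{(s)}_{ia}-\frac1K\Big|\le2^{-s}\qquad\text{for all }s\ge1.
$$

Sarkar et al. (2021) showed that estimating the parameters can lead BCAVI to an uninformative limit, for two communities in denser networks. Theorem 4 gives an explicit range in which this happens, including at bounded degree.

In sparse networks with $\Lambda^{-M}\le\gamma\le c\Lambda^{-1/2}$, the same data and the same initialization therefore lead to opposite outcomes. Without the threshold the posterior tends to the uniform distribution. With the oriented threshold it attains the optimal error exponent. The reason is that a weak labeling yields a small $|\hat t|$, which flattens the next posterior, while the threshold ignores the size of $\hat t$.

## 4. Discussion

Thresholding multiplies a weak advantage by a factor of order $\sqrt\Lambda$ in each of any fixed number of iterations, although all iterations reuse the same edges.

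Several questions remain open. Our proof uses compactness and does not give $C$ as an explicit function of $M$. We do not know whether one fixed degree suffices for every $\gamma>0$. For $K\ge3$ and $\gamma<C/\Lambda$ we do not control the sign of $\hat t$, so our guarantee there covers only the oriented algorithm. Finally, we have not treated unequal community sizes or degree-corrected models.

## Appendix A. Proof of Proposition 1

Throughout the appendices $\Lambda$ is sufficiently large, and $C,c$ may change from line to line. Let $P_{ij}=p$ if $z_i=z_j$, including $i=j$, and $P_{ij}=q$ otherwise. Put $W=A-P$. We often use

$$
p\le Kd/n,\qquad (p-q)n/K=d\delta,\qquad \sqrt d=d\delta\,\Lambda^{-1/2}.
$$

The first lemma is a discrepancy bound in the style of Feige and Ofek (2005) and Guédon and Vershynin (2016).

**Lemma 5 (Discrepancy).** *With probability at least $1-1/n$, all $x,y\in[-1,1]^n$ satisfy*

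$$
|y^TWx|\le C\sqrt d\,(\|x\|_1+\|y\|_1),\qquad \|Wx\|_1\le C\big(\sqrt{nd\|x\|_1}+n\big).
$$

*Proof.* First let $y$ and $x$ be the indicators of sets $U$ and $U'$. The diagonal contributes at most $\min(|U|,|U'|)$ to $|y^TWx|$. The remainder $R$ is a sum of independent centered variables bounded by $2$, with total variance at most $2Kd|U||U'|/n$. For any upper bound $v$ on this variance, Bennett's inequality gives

$$
\mathbb P(|R|\ge h)\le2\exp\Big(-\frac h4\log\Big(1+\frac{2h}v\Big)\Big).
$$

Take $m=\max(|U|,|U'|)\ge1$, $v=2Kdm^2/n$ and $h=10Km\sqrt d$. Since $\sqrt d\log(1+a/\sqrt d)\ge\log(1+a)$ for $a\ge0$, the right side is at most $2(en/m)^{-5m}$. There are at most $(en/m)^{2m}$ pairs of sets for each $m$. So the first bound holds for all sets, except with probability $2n(en)^{-3}$.

Bernstein's inequality gives $|R|\le C(\sqrt{nd|U'|}+n)$ except with probability $e^{-3n}$. A union bound makes this hold for all $4^n$ pairs of sets.

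For general vectors, write $x=\int_0^1(\mathbf 1_{\{x>a\}}-\mathbf 1_{\{x<-a\}})\,da$, do the same for $y$, and integrate. For the second bound, also use Jensen's inequality and take $y$ to be the sign vector of $Wx$. ∎

From now on we work on the event of Lemma 5. Let $\hat\rho=\sum_{i\ne j}A_{ij}/(n(n-1))$. For a posterior matrix $\Psi$, let $X$ have rows $X_i=\Psi_i-\mathbf 1/K$, and put

$$
\alpha=\frac{\|X\|_1}n\le2,\qquad \Gamma=\frac1n\sum_{i\ne j}(A_{ij}-\hat\rho)\langle\Psi_i,\Psi_j\rangle .
$$

**Lemma 6 (Parameter estimates and scores).** *Let $\Psi$ be a posterior matrix with $\max_a\pi_a\le3/4$. Then*

$$
\Gamma=d\delta\|D\|^2+\frac{\operatorname{tr}(X^TWX)}n+(d-n\hat\rho)|\bar x|^2+\frac{\hat\rho}n\sum_i|X_i|^2=d\delta\|D\|^2+O(\alpha\sqrt d).\tag{A1}
$$

*The estimates $\hat p,\hat q,\hat\lambda$ lie in $[q/2,3p/2]$, the sign of $\hat t$ is that of $\Gamma$, and*

$$
|\hat t|\le C|\Gamma|/d,\qquad |n\hat\lambda-d|\le C\big(d\delta\|D\|^2+\sqrt d\big)\le C'd\delta.\tag{A2}
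$$

*Up to adding a multiple of $\mathbf 1$, the score vector of node $i$ is*

$$
S_i=d\delta D_{z_i}+(d-n\hat\lambda)\bar x+(WX)_i+\hat\lambda X_i.\tag{A3}
$$

*Proof.* Direct computation gives $(PX)_i=d\bar x+d\delta D_{z_i}$, and (A3) follows.

Since $\langle\Psi_i,\Psi_j\rangle=1/K+\langle X_i,X_j\rangle$, we may replace $\Psi$ by $X$ in the definition of $\Gamma$. Also $\operatorname{tr}(X^TPX)=nd|\bar x|^2+nd\delta\|D\|^2$. This proves the first equality in (A1). The second follows from Lemma 5, which also gives $n\hat\rho=d+O(\sqrt d)$.

Let $w$ be the average of $\langle\Psi_i,\Psi_j\rangle$ over $i\ne j$. Then

$$
\frac1{2K}\le\frac{n|\pi|^2-1}{n-1}\le w\le|\pi|^2\le\frac34,
$$

and

$$
\hat p=\hat\rho+\frac\Gamma{(n-1)w},\qquad \hat q=\hat\rho-\frac\Gamma{(n-1)(1-w)}.
$$

By Lemma 5, replacing $A$ by $P$ changes $\hat p$ and $\hat q$ by $O(\sqrt d/n)=O(q/\sqrt d)$, and it turns them into weighted averages of $p$ and $q$. Hence both lie in $[q/2,3p/2]$. Cauchy's mean value theorem, applied to $-\log(1-x)$ and $\log(x/(1-x))$, shows that $\hat\lambda$ lies between $\hat p$ and $\hat q$. Finally, $\hat t$ has the sign of $\hat p-\hat q$, and $|\hat t|\le C|\hat p-\hat q|/q$. These facts give (A2). ∎

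Write $\Psi'$ for the result of one oriented iteration applied to $\Psi$.

**Lemma 7 (Entering the basin).** *There is a constant $C_1$ such that if a membership matrix $\Psi$ satisfies (1) with $L\ge C_1$, then $\ell(\Psi')\le C_1/L$.*

*Proof.* Let $z_i=k$ and $a\ne k$. By (A2), (A3) and (1),

$$
S_{ik}-S_{ia}\ge d\delta g-Cd\delta\big(|\bar x|\|D\|^2+\Lambda^{-1/2}\big)-\|(WX)_i\|_1\ge\tfrac12L\sqrt d-\|(WX)_i\|_1 .
$$

So every misclassified node has $\|(WX)_i\|_1\ge L\sqrt d/2$. Lemma 5 gives $\|WX\|_1\le Cn\sqrt d$, and the claim follows. ∎

The next lemma compares the scores with those computed from the true labels, as in Zhang and Zhou (2020).

**Lemma 8 (Local contraction).** *There are $\ell_0,r>0$ such that, with probability at least $1-n^{-r}$, every membership matrix with $\ell(\Psi)\le\ell_0$ satisfies $\hat t>0$ and*

$$
\ell(\Psi')\le\Lambda^{-1/3}\ell(\Psi)+\tfrac12e^{-(1-\eta)J}.
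$$

*Proof.* Put $\zeta=\eta/(8\kappa K)$. Let $\mathcal B$ be the set of nodes $i$ such that $(AZ)_{iz_i}-(AZ)_{ia}\le\zeta d\delta$ for some $a\ne z_i$.

*Size of $\mathcal B$.* Let $t=\frac12\log\frac{p(1-q)}{q(1-p)}$. Then $t\le(p-q)/q\le\kappa K\delta$ and

$$
(1-p+pe^{-t})(1-q+qe^t)=e^{-KJ/n}.
$$

Also $J\ge(n/K)(\sqrt p-\sqrt q)^2\ge\Lambda/2$, so $t\zeta d\delta\le\eta J/4$. Chernoff's bound, with one extra vote to account for the missing self-loop, gives

$$
\mathbb P(i\in\mathcal B)\le Ke^{t(\zeta d\delta+1)-J}\le e^{-(1-\eta/2)J}.
$$

Let $h=\frac n2e^{-(1-\eta)J}$. If $J\ge\frac12\log n$, Markov's inequality gives $\mathbb P(|\mathcal B|>h)\le2n^{-\eta/4}$.

Otherwise $h\ge\sqrt n/2$. We use the inequality of Finner (1992): if $f_i\ge0$ are functions of independent variables, and each variable affects at most two of them, then $\mathbb E\prod f_i\le\prod(\mathbb Ef_i^2)^{1/2}$. Taking $f_i=\exp(\frac12 1\{i\in\mathcal B\})$ gives $\mathbb Ee^{|\mathcal B|/2}\le e^{\mathbb E|\mathcal B|}\le e^{h/4}$. Hence $\mathbb P(|\mathcal B|>h)\le e^{-\sqrt n/8}$.

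*Nodes outside $\mathcal B$.* Write $\ell=\ell(\Psi)$. Then $\bar x=O(\ell)$ and $D_k=u_k+O(\ell)$. For small $\ell_0$, Lemma 6 applies and (A1) gives $\hat t>0$. By (A2) and (A3), up to a multiple of $\mathbf 1$,

$$
S_i=(AZ)_i+(W(\Psi-Z))_i+O(d\delta\ell+1).
$$

Let $U$ be the set of nodes outside $\mathcal B$ that $\Psi'$ misclassifies. If $\ell_0$ is small, each $i\in U$ has $\|(W(\Psi-Z))_i\|_1\ge\zeta d\delta/2$. Apply Lemma 5 to each column of $\Psi-Z$, with $y$ a sign vector supported on $U$. This gives

$$
\tfrac12\zeta d\delta|U|\le C\sqrt d\,(|U|+n\ell).
$$

Hence $|U|\le Cn\ell/\sqrt\Lambda\le\Lambda^{-1/3}n\ell$. Since $n\ell(\Psi')\le|U|+|\mathcal B|$, the lemma follows. ∎

**Proof of Proposition 1.** Choose $L\ge C_1/\ell_0$. Lemma 7 gives $\ell(\Psi^{(1)})\le\ell_0$. By Lemma 8, all later iterates also have loss at most $\ell_0$, and $t^{(s)}>0$ for $s\ge2$. Iterating the inequality of Lemma 8 gives the error bound. Finally $\|D\|^2\ge g^2/2$. If $g\ge L\Lambda^{-1/4}$ and $L$ is large, (A1) therefore gives $t^{(1)}>0$. ∎

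## Appendix B. Proofs of Theorem 2 and Corollary 3

**Lemma 9 (The initialization).** *Under Assumption 2, with probability at least $1-n^{-r}$, the matrix $\Psi^{(0)}$ satisfies*

$$
\bar x=O(n^{-1/3}),\qquad D_k=\gamma u_k+O(n^{-1/3}).
$$

*If $d\le n^{1/4}$, then also $n\hat\rho=d+O(n^{-1/4})$ and $\Gamma=d\delta\|D\|^2+O(n^{-1/4})$.*

*Proof.* The first claim is Hoeffding's inequality. Given $\Psi^{(0)}$, both $\operatorname{tr}(X^TWX)/n$ and $\mathbf 1^TW\mathbf 1/n$ have mean $O(p)$ and variance $O(p)$, where $p\le Kn^{-3/4}$. Chebyshev's inequality and (A1) give the rest. ∎

### B.1 Reduction to a Tree

A *rule* is a map

$$
F(N,\sigma)=\arg\max_a\big\{N_a-b_a+\lambda\,1\{a=\sigma\}\big\},\qquad N\in\mathbb Z^K,\ \sigma\in[K],
$$

specified by an *offset* $b\in[0,2Kd]^K$, a number $\lambda\in[0,1]$, and an ordering for ties. A sequence of rules $F_0,F_1,\dots$ defines a process on any locally finite graph with initial labels. The label of a node at time $s+1$ is $F_s(N,\sigma)$, where $N$ counts the labels of its neighbors at time $s$, and $\sigma$ is its own label at time $s$.

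Whenever Lemma 6 applies, an oriented iteration is a rule with $b=n\hat\lambda\pi$ and $\lambda=\hat\lambda$. This rule depends on the data, so we compare the network with a tree for all rules at once.

Let $\Pi_{kl}=(1-\delta)/K+\delta\,1\{k=l\}$. The tree $\mathcal T_k$ has a root of type $k$. A vertex of type $l$ has independent $\mathrm{Poisson}(d\Pi_{ll'})$ numbers of children of each type $l'$, and an independent initial label with law $\nu_l$.

**Lemma 10 (Uniform tree approximation).** *Suppose $d\le n^{1/(12MK^3)}$. With probability at least $1-n^{-r}$, the following hold for every sequence of $2M$ rules.*

*(i) For all $s\le2M$ and all $k,a$, the fraction of community $k$ with label $a$ at time $s$ is within $n^{-1/4}$ of the probability that the root of $\mathcal T_k$ has label $a$ at time $s$.*

*(ii) The number of neighbors that share a node's label at time $1$, averaged over the nodes, is within $2n^{-1/8}$ of its expectation at a root of uniformly random type.*

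*Proof.* Given $\sigma$, the preference of a rule between labels $a$ and $a'$ is determined by an integer cutoff for $N_a-N_{a'}$. This cutoff has $O(d)$ possible values. So there are at most $(Cd)^{K\binom K2}\le d^{K^3}$ distinct rules, and at most $d^{2MK^3}$ sequences.

Next we use the standard coupling of neighborhoods with trees (see Mossel et al., 2015). Explore from two distinct nodes, breadth first, to depth $2M$, and couple the exploration with two independent trees. Suppose $m$ nodes have been discovered when a node is explored. The probability of a new edge to a discovered node is at most $mp$. The binomial numbers of new neighbors can be coupled with the required Poisson variables, except with probability $np^2+mp$. The total size $\mathcal M$ of the two trees to depth $2M$ satisfies $\mathbb E\mathcal M^2\le Cd^{4M}$. So the coupling fails with probability at most

$$
np^2\,\mathbb E\mathcal M+2p\,\mathbb E\mathcal M^2\le Cd^{4M+2}/n .
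$$

Consider any $[0,1]$-valued function of the explored neighborhood and its initial labels. By the coupling, its average over community $k$ has mean squared distance at most $Cd^{4M+2}/n$ from its expectation on $\mathcal T_k$. There are boundedly many functions to consider for each sequence of rules. By Chebyshev's inequality and a union bound, all the averages are accurate to $n^{-1/4}$, except with probability

$$
Cd^{2MK^3+4M+2}n^{-1/2}\le Cd^{3MK^3}n^{-1/2}\le Cn^{-1/4}.
$$

This proves (i). For (ii), truncate the count at $n^{1/8}$ and divide it by $n^{1/8}$. Since $d\le n^{1/96}$, no degree exceeds $n^{1/8}$ except with probability $1/n$, and truncation changes the tree expectation by at most $1/n$. ∎

### B.2 The Cavity Recursion

Fix a sequence of rules. Give the root of $\mathcal T_k$ one extra neighbor whose labels $\tau=(\tau_0,\tau_1,\dots)$ are prescribed. Let $Q^s_k(\cdot\,|\,\tau)$ be the law on $[K]^{s+1}$ of the root's labels at times $0,\dots,s$. It depends only on $\tau_0,\dots,\tau_{s-1}$, and its marginal on times $0,\dots,j$ is $Q^j_k(\cdot\,|\,\tau)$. We write $\tau=\emptyset$ when there is no extra neighbor, and then set $e_{\tau_j}=0$. Put

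$$
\bar Q^s=\frac1K\sum_kQ^s_k,\qquad \Delta^s_k=Q^s_k-\bar Q^s,\qquad \pi^s=\sum_\xi\bar Q^s(\xi\,|\,\emptyset)\,e_{\xi_s}.
$$

For nonnegative weights $\mu$ on $[K]^{s+1}$, let $N_\xi\sim\mathrm{Poisson}(d\mu(\xi))$ be independent. For $\omega\in[K]^{s+2}$, let $G_{\omega,\tau}(\mu)$ be the probability of the event

$$
\mathcal E=\Big\{F_j\Big(\sum_\xi N_\xi e_{\xi_j}+e_{\tau_j},\ \omega_j\Big)=\omega_{j+1}\ \text{ for }0\le j\le s\Big\}.
$$

The next lemma is the Poisson, multi-type form of Lemma 2.1 of Kanoria and Montanari (2011).

**Lemma 11 (Cavity recursion).**

$$
Q^{s+1}_k(\omega\,|\,\tau)=\nu_k(\omega_0)\;G_{\omega,\tau}\big(\bar Q^s(\cdot\,|\,\omega)+\delta\Delta^s_k(\cdot\,|\,\omega)\big).
$$

*Proof.* Run a second process in which the root is forced to follow $\omega$. The two processes agree for as long as the true root follows $\omega$. By induction on time, the true root has history $\omega$ exactly when two conditions hold: it starts at $\omega_0$, and at each time $j\le s$ the rule $F_j$, applied to its neighbors in the forced process, returns $\omega_{j+1}$.

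In the forced process the subtrees of the children evolve independently of each other and of the root's initial label. By Poisson thinning, the numbers of children with the various histories $\xi$ are independent Poisson variables. Their means are

$$
d\sum_l\Pi_{kl}Q^s_l(\xi\,|\,\omega)=d\big(\bar Q^s+\delta\Delta^s_k\big)(\xi\,|\,\omega).\qquad∎
$$

Let $V=\{v\in\mathbb R^K:\sum_av_a=0\}$, and let $\mathsf P$ be the orthogonal projection onto $V$. For $\xi\in[K]^{s+1}$ put $u_\xi=(u_{\xi_0},\dots,u_{\xi_s})$. These vectors span $V^{s+1}$, as one sees by subtracting histories that differ at a single time.

For a strictly positive law $f$ on $[K]^{s+1}$, let $Y_\xi\sim N(0,f(\xi))$ be independent, and put $Y=\sum_\xi Y_\xi u_\xi$. Then $Y$ is a nondegenerate Gaussian vector in $V^{s+1}$. Let $\mathcal C_\omega\subset V^{s+1}$ be the open cone on which, for each $j\le s$, coordinate $\omega_{j+1}$ is strictly the largest in block $j$. Define the smooth positive function

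$$
\Phi_\omega(m)=\mathbb P(Y+m\in\mathcal C_\omega),\qquad m\in V^{s+1}.
$$

**Lemma 12 (Gaussian limit).** *Fix $s$ and let $d\to\infty$, allowing the rules, their offsets $b_j$, and $\mu$ to vary. Suppose that $\mu\to f$, where $f$ is strictly positive, and that*

$$
d^{-1/2}\,\mathsf P\Big(d\sum_\xi\mu(\xi)e_{\xi_j}-b_j\Big)\to m_j\qquad(0\le j\le s).
$$

*Write $m=(m_0,\dots,m_s)$ and $\partial_\xi=\partial/\partial\mu(\xi)$. Then for all $\omega,\tau,\xi$,*

$$
G_{\omega,\tau}(\mu)\to\Phi_\omega(m),\qquad d^{-1/2}\partial_\xi G_{\omega,\tau}(\mu)\to\langle\nabla\Phi_\omega(m),u_\xi\rangle,
$$

*and $|\partial_\xi G_{\omega,\tau}(\mu)|\le\sqrt{d/\mu(\xi)}$. For $\tau\in[K]^{s+1}$,*

$$
\sqrt d\,\big(G_{\omega,\tau}(\mu)-G_{\omega,\emptyset}(\mu)\big)\to\langle\nabla\Phi_\omega(m),u_\tau\rangle.\tag{B1}
$$

*Proof.* The variables $\tilde Y_\xi=(N_\xi-d\mu(\xi))/\sqrt d$ converge jointly in law to $(Y_\xi)$. The extra neighbor and the term involving $\lambda$ change the scores by $O(1)$. So, apart from ties, $\mathcal E$ is the event that $\sum_\xi\tilde Y_\xi u_\xi+m+o(1)$ lies in $\mathcal C_\omega$. The boundary of the cone has Gaussian measure zero. Hence $(1_{\mathcal E},\tilde Y_\xi)$ converges in law to $(1\{Y+m\in\mathcal C_\omega\},Y_\xi)$, which proves the first limit.

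Differentiating the Poisson weights gives the exact identity

$$
\partial_\xi G_{\omega,\tau}(\mu)=\sqrt d\;\mathbb E[1_{\mathcal E}\tilde Y_\xi]/\mu(\xi).
$$

Since $\mathbb E\tilde Y_\xi^2=\mu(\xi)$, we obtain the stated bound and uniform integrability. Thus $d^{-1/2}\partial_\xi G_{\omega,\tau}$ tends to $\mathbb E[1\{Y+m\in\mathcal C_\omega\}Y_\xi]/f(\xi)$. This is the derivative of the Gaussian probability with respect to the mean of $Y_\xi$, which equals $\langle\nabla\Phi_\omega(m),u_\xi\rangle$.

Finally, the extra neighbor has the same effect as increasing $N_\tau$ by one. For $N\sim\mathrm{Poisson}(x)$ and bounded $\varphi$, we have $\frac{d}{dx}\mathbb E\varphi(N)=\mathbb E[\varphi(N+1)-\varphi(N)]$. Hence $G_{\omega,\tau}-G_{\omega,\emptyset}=d^{-1}\partial_\tau G_{\omega,\emptyset}$, and (B1) follows. ∎

### B.3 Amplification of the Signal

Consider a sequence of models and rules with $\Lambda\to\infty$ and $\gamma>0$. Put $\gamma_s=\gamma\Lambda^{s/2}$. We say that $(\mathrm H_s)$ holds if the following statements are true for all $k$, $\xi$ and $\tau$, including $\tau=\emptyset$.

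1. $\bar Q^s(\xi\,|\,\emptyset)\to f^s(\xi)>0$, and $f^s$ is invariant under permutations of the labels.
2. $\sqrt d\,\big(\bar Q^s(\xi\,|\,\tau)-\bar Q^s(\xi\,|\,\emptyset)\big)$ has a finite limit $h^s(\xi\,|\,\tau)$, which is unchanged when the same label permutation is applied to $\xi$ and $\tau$.
3. $\Delta^s_k(\xi\,|\,\tau)=O(\gamma_s)$, and for some $\beta_s>0$ not depending on $k$ or $\tau$,
$$
\sum_\xi\Delta^s_k(\xi\,|\,\tau)\,e_{\xi_s}=\gamma_s\big(\beta_su_k+o(1)\big).
$$

Since $Q^0_k=\nu_k$, statement $(\mathrm H_0)$ holds with $f^0$ uniform, $h^0=0$ and $\beta_0=1$.

The errors in items 1 and 2 may be far larger than the signal $\gamma_s$. They do not depend on the type of the root, and so they will cancel exactly in $\Delta^{s+1}_k$.

**Lemma 13 (Amplification).** *Suppose that $(\mathrm H_0),\dots,(\mathrm H_s)$ hold, that $\gamma_{s+1}\to\gamma_*\in[0,\infty)$, and that*

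$$
\mathsf P(b_j-d\pi^j)=o(\sqrt d)\qquad(0\le j\le s).\tag{B2}
$$

*Then $(\mathrm H_{s+1})$ holds.*

*Proof.* Note that $\gamma_j=o(\gamma_{j+1})$ for every $j$, so $\gamma_0,\dots,\gamma_s\to0$. Fix $k$ and $\omega\in[K]^{s+2}$. For $y\in[0,1]$ let

$$
\mu_y=\bar Q^s(\cdot\,|\,\omega)+y\delta\Delta^s_k(\cdot\,|\,\omega).
$$

Then $\mu_y\to f^s$ uniformly in $y$. We use $f=f^s$ in the definition of $\Phi_\omega$.

*The mean.* For $j<s$, taking marginals and using $(\mathrm H_j)$ gives $\sum_\xi\Delta^s_k(\xi\,|\,\omega)e_{\xi_j}=O(\gamma_j)=o(\gamma_s)$. Together with $(\mathrm H_s)$, this shows that

$$
\gamma_s^{-1}\sum_\xi\Delta^s_k(\xi\,|\,\omega)\,u_\xi\to v_k:=(0,\dots,0,\beta_su_k).\tag{B3}
$$

Put $m(\omega)=\sum_\xi h^s(\xi\,|\,\omega)u_\xi$, which does not depend on $\omega_{s+1}$. We have $\sqrt d\,\delta\gamma_s=\gamma_{s+1}$. So by (B2), item 2 and (B3), Lemma 12 applies to $\mu_y$ with limiting mean $m(\omega)+y\gamma_*v_k$.

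*Items 1 and 2.* Since $\nu_k\to\mathbf 1/K$, Lemmas 11 and 12 give the limits

$$
f^{s+1}(\omega)=\frac1{K^2}\sum_k\Phi_\omega\big(m(\omega)+\gamma_*v_k\big)>0,
$$

$$
h^{s+1}(\omega\,|\,\tau)=\frac1{K^2}\sum_k\big\langle\nabla\Phi_\omega\big(m(\omega)+\gamma_*v_k\big),u_\tau\big\rangle\qquad(\tau\ne\emptyset).
$$

A label permutation $\phi$ acts on $V^{s+1}$ by permuting the coordinates in each block. By $(\mathrm H_s)$,

$$
\Phi_{\phi\omega}(\phi m)=\Phi_\omega(m),\qquad m(\phi\omega)=\phi m(\omega),\qquad v_{\phi k}=\phi v_k.
$$

So both limits have the required invariance.

*Item 3.* By Lemma 12, (B3) and dominated convergence,

$$
G_{\omega,\tau}(\mu_1)-G_{\omega,\tau}(\mu_0)=\delta\int_0^1\sum_\xi\Delta^s_k(\xi\,|\,\omega)\,\partial_\xi G_{\omega,\tau}(\mu_y)\,dy=\gamma_{s+1}\big(I_k(\omega)+o(1)\big),
$$

where

$$
I_k(\omega)=\int_0^1\big\langle\nabla\Phi_\omega\big(m(\omega)+y\gamma_*v_k\big),v_k\big\rangle\,dy.
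$$

Also $\nu_k(\omega_0)=1/K+o(\gamma_{s+1})$. Lemma 11 therefore gives

$$
Q^{s+1}_k(\omega\,|\,\tau)=\frac1KG_{\omega,\tau}(\mu_0)+\frac{\gamma_{s+1}}K\big(I_k(\omega)+o(1)\big).
$$

The first term does not depend on $k$, so it cancels in $\Delta^{s+1}_k$. Hence $\Delta^{s+1}_k=O(\gamma_{s+1})$. With $w_k=K^{-1}\sum_\omega I_k(\omega)e_{\omega_{s+1}}$, we also obtain

$$
\sum_\omega\Delta^{s+1}_k(\omega\,|\,\tau)\,e_{\omega_{s+1}}=\gamma_{s+1}\Big(w_k-\frac1K\sum_lw_l+o(1)\Big).
$$

Since $\sum_lu_l=0$, it remains to show that $w_k=\beta_{s+1}u_k$ with $\beta_{s+1}>0$.

The sum of $\Phi_\omega(m)$ over $\omega_{s+1}$ does not depend on the last block of $m$. Thus $\sum_{\omega_{s+1}}I_k(\omega)=0$, and $w_k\in V$. The symmetry above gives $w_{\phi k}=\phi w_k$ for every $\phi$. Hence $w_k=\beta_{s+1}u_k$ for a scalar $\beta_{s+1}$ common to all $k$.

Now suppose $\omega_{s+1}=k$. Adding $xv_k$ to $Y+m$ leaves the first $s$ blocks unchanged. In the last block, it increases the lead of coordinate $k$ over the largest other coordinate by exactly $x\beta_s$. Conditionally on the first $s$ blocks, the last block is a nondegenerate Gaussian vector, so this lead has a positive continuous density. It follows that $\langle\nabla\Phi_\omega(m),v_k\rangle>0$ for every $m$. Thus coordinate $k$ of $w_k$ is positive, and $\beta_{s+1}>0$. ∎

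### B.4 Completion of the Proofs

**Proof of Theorem 2.** We work on the intersection of the events in Proposition 1 and Lemmas 5, 9 and 10. The rest of the argument is deterministic. Note that

$$
d\le n^{1/96},\qquad \gamma\ge d^{-M}\ge n^{-1/96}.
$$

**Part (a).** By Proposition 1, it suffices to show that for large $\Lambda$, every oriented run has an iterate $\Psi^{(T)}$ with $T\le2M$ that satisfies (1).

Suppose not. Then there is a sequence of counterexamples with $\Lambda\to\infty$. Each consists of model parameters, a realization in the above event, and a choice of orderings for ties. Pass to a subsequence along which $\gamma_0,\dots,\gamma_{2M+1}$ all converge in $[0,\infty]$. Let $T\ge0$ be the least integer with $\gamma_{T+1}\to\infty$. Then $\gamma_T$ is bounded, and $T\le2M$ because $\gamma_{2M+1}\ge\sqrt\Lambda$.

We show by induction on $s\le T$ that the first $s$ iterations are rules, and that $(\mathrm H_s)$ holds for the tree run with those rules. This is true for $s=0$. Suppose it is true up to $s$. By symmetry of $f^s$, we have $\pi^s\to\mathbf 1/K$. Since $n^{-1/4}=o(\gamma_s)$, Lemma 10 shows that $\Psi^{(s)}$ satisfies

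$$
\pi=\pi^s+O(n^{-1/4}),\qquad \bar x=o(1),\qquad D_k=\gamma_s\big(\beta_su_k+o(1)\big).\tag{B4}
$$

In particular Lemma 6 applies, and the next iteration is a rule with offset $b_s=n\hat\lambda\pi$.

If $s<T$, then $d\delta\gamma_s^2=\sqrt d\,\gamma_s\gamma_{s+1}=O(\sqrt d)$. So (A2) gives $n\hat\lambda-d=O(\sqrt d)$, and

$$
\mathsf P(b_s-d\pi^s)=(n\hat\lambda-d)\bar x+d(\pi-\pi^s)=o(\sqrt d).
$$

This is (B2) at time $s$, and Lemma 13 gives $(\mathrm H_{s+1})$. The induction is complete.

At time $T$, equation (B4) gives $g=\gamma_T(\beta_T+o(1))$ and $|\bar x|\|D\|^2=o(\gamma_T)$. Also $\Lambda^{-1/2}=\gamma_T/\gamma_{T+1}=o(\gamma_T)$. Hence $\Psi^{(T)}$ satisfies (1) far enough along the sequence, which is a contradiction.

**Part (b).** For $K=2$, minimizing the score is the same as maximizing it with the opposite ordering for ties and then exchanging the labels. The parameter estimates do not change when the labels are exchanged. By induction, every run of T-BCAVI agrees at each time, up to an exchange, with an oriented run. Part (a) covers all such runs.

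**Part (c).** It suffices to find $T\le2M$ such that the oriented run satisfies (1) at time $T$ and has $t^{(1)},\dots,t^{(T+1)}>0$. All later values of $t^{(s)}$ are then positive by Proposition 1, so the two algorithms coincide.

If no constant $C$ guarantees this, there is a sequence of counterexamples with $\gamma_2=\gamma\Lambda\to\infty$. The argument of part (a) applies to it and gives (1) with $T\le1$. By Lemma 9,

$$
\Gamma(\Psi^{(0)})\ge cd\delta\gamma^2-Cn^{-1/4}>0,
$$

so $t^{(1)}>0$. It remains to show that $\Gamma(\Psi^{(1)})>0$ when $T=1$.

Choose $k$ uniformly and $l$ with law $\Pi_{k\cdot}$. Join the roots of independent trees $\mathcal T_k$ and $\mathcal T_l$ by an edge. Let $\theta$ be the probability that the two roots have the same label at time $1$. By the Mecke formula for Poisson processes, the tree expectation in Lemma 10(ii) is $d\theta$. Lemmas 9 and 10 therefore give

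$$
\Gamma(\Psi^{(1)})=d\big(\theta-|\pi^1|^2\big)+O(n^{-1/8}).
$$

In $\mathcal T_k$, count the initial labels of the children of the root. These $K$ counts are independent Poisson variables with means at least $d/(\kappa K)$. So the probability that two of them differ by at most $3$ is $O(d^{-1/2})$. By Lemma 9, the entries of $b_0$ differ by at most $1$. Outside that event, the root thus takes the most frequent label among its children, whatever its own label and that of an extra neighbor.

By symmetry, the most frequent label, with ties broken uniformly, has law $\mathbf 1/K+\chi u_k$ for a scalar $\chi$. The root's label at time $1$ therefore has law

$$
\mathbf 1/K+\chi u_k+O(d^{-1/2}),
$$

with or without an extra neighbor, and conditionally on the initial labels of the root and that neighbor. In particular $\pi^1=\mathbf 1/K+O(d^{-1/2})$. Comparison with $(\mathrm H_1)$ gives $\chi=\gamma_1(\beta_1+o(1))+O(d^{-1/2})$, so $\chi\sqrt\Lambda\to\infty$.

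Given their types and initial labels, the two joined roots have independent labels at time $1$. Probability vectors satisfy $\langle x,y\rangle=1/K+\langle x-\mathbf 1/K,y-\mathbf 1/K\rangle$, and $\mathbb E\langle u_k,u_l\rangle=\delta(1-1/K)$. Hence

$$
\Gamma(\Psi^{(1)})=(1-1/K)\,d\delta\chi^2+O(\sqrt d\,\chi+1).
$$

Here $d\delta\chi^2=(\sqrt d\,\chi)(\sqrt\Lambda\,\chi)$, and both factors tend to infinity. So $\Gamma(\Psi^{(1)})>0$ far enough along the sequence, which is a contradiction. ∎

**Proof of Corollary 3.** We have $\Lambda\ge\delta_0^2d$. If $d\le n^{1/(12MK^3)}$ and $C$ is large, Theorem 2 applies. Otherwise $\Lambda$ grows as a power of $n$, while Lemma 9 gives $g\ge\gamma/2$ and $\bar x=O(n^{-1/3})$. For large $n$, the matrix $\Psi^{(0)}$ then satisfies (1) and $g\ge L\Lambda^{-1/4}$. By Proposition 1 the two algorithms coincide and satisfy (2). ∎

## Appendix C. Proof of Theorem 4

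We work on the events of Lemmas 5 and 9. Let $\Psi$ be a posterior matrix with $\max_a\pi_a\le3/4$, and let $\alpha'$ be the value of $\alpha$ after one classical iteration. The softmax map is Lipschitz, is unchanged by adding multiples of $\mathbf 1$, and sends $0$ to $\mathbf 1/K$. So (A2), (A3) and the second bound of Lemma 5 give

$$
\alpha'\le C\,\frac{|\Gamma|}{\sqrt d}\Big(\sqrt\Lambda\,\big(\|D\|+|\bar x|\big)+\sqrt\alpha+d^{-1/2}\Big).\tag{C1}
$$

**Beyond the first step.** Suppose $\alpha\le c_1\Lambda^{-1/2}$ with $c_1\le1$. Then $\max_a\pi_a\le3/4$ and $\|D\|+|\bar x|\le C\alpha$. By (A1),

$$
|\Gamma|/\sqrt d\le C(\sqrt\Lambda\,\alpha^2+\alpha)\le C'\alpha.
$$

Thus (C1) gives $\alpha'\le C\alpha(c_1+\Lambda^{-1/4})$. Fix $c_1$ small enough that $\alpha'\le\alpha/2$ for all large $\Lambda$.

**First step.** Let $\gamma\le c\Lambda^{-1/2}$ with $c\le1$. Since $\Lambda^{-1/2}\ge n^{-1/8}$, Lemma 9 shows that for large $\Lambda$, the matrix $\Psi^{(0)}$ satisfies

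$$
\|D\|+|\bar x|\le2c\Lambda^{-1/2},\qquad |\Gamma|/\sqrt d\le5c^2\Lambda^{-1/2}.
$$

The bracket in (C1) is then at most $5$. So $\alpha(\Psi^{(1)})\le Cc^2\Lambda^{-1/2}$, with $C$ independent of $c$. Choose $c$ so that $Cc^2\le c_1$. Then $\alpha(\Psi^{(1)})\le c_1\Lambda^{-1/2}\le1/2$, and each later iteration at least halves $\alpha$. ∎

## References

- A. A. Amini, A. Chen, P. J. Bickel and E. Levina. Pseudo-likelihood methods for community detection in large sparse networks. *Annals of Statistics* 41, 2013.
- P. Bickel, D. Choi, X. Chang and H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Annals of Statistics* 41, 2013.
- D. M. Blei, A. Kucukelbir and J. D. McAuliffe. Variational inference: a review for statisticians. *Journal of the American Statistical Association* 112, 2017.
- U. Feige and E. Ofek. Spectral techniques applied to sparse random graphs. *Random Structures & Algorithms* 27, 2005.
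- H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Annals of Probability* 20, 1992.
- C. Gao, Z. Ma, A. Y. Zhang and H. H. Zhou. Achieving optimal misclassification proportion in stochastic block models. *Journal of Machine Learning Research* 18, 2017.
- G. Goel and A. Sah. Majority dynamics on sparse random graphs. arXiv:2609.14957, 2026.
- O. Guédon and R. Vershynin. Community detection in sparse networks via Grothendieck's inequality. *Probability Theory and Related Fields* 165, 2016.
- Y. Kanoria and A. Montanari. Majority dynamics on trees and the dynamic cavity method. *Annals of Applied Probability* 21, 2011.
- X. Li and C. M. Le. Variational inference: posterior threshold improves network clustering accuracy in sparse regimes. arXiv:2301.04771, 2023.
- B. Liu, J. Wang and M.-C. Yue. Optimal community recovery by spectrally initialized variational EM in general stochastic block models. arXiv:2610.04376, 2026.
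- Y. Lu and H. H. Zhou. Statistical and computational guarantees of Lloyd's algorithm and its variants. arXiv:1612.02099, 2016.
- E. Mossel, J. Neeman and A. Sly. Reconstruction and estimation in the planted partition model. *Probability Theory and Related Fields* 162, 2015.
- E. Mossel and J. Xu. Local algorithms for block models with side information. *Innovations in Theoretical Computer Science*, 2016.
- P. Sarkar, Y. X. R. Wang and S. S. Mukherjee. When random initializations help: a study of variational inference for community detection. *Journal of Machine Learning Research* 22, 2021.
- M. Yin, Y. X. R. Wang and P. Sarkar. A theoretical case study of structured variational inference for community detection. *AISTATS*, 2020.
- Q. Yu and Y. Polyanskiy. Ising model on locally tree-like graphs: uniqueness of solutions to cavity equations. arXiv:2211.15242, 2022.
- A. Y. Zhang and H. H. Zhou. Minimax rates of community detection in stochastic block models. *Annals of Statistics* 44, 2016.
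- A. Y. Zhang and H. H. Zhou. Theoretical and computational guarantees of mean field variational inference for community detection. *Annals of Statistics* 48, 2020.
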